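# An exact copositivity theorem for weakly homogeneous variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, and Huang proved that a weakly homogeneous variational inequality has a nonempty compact solution set under three conditions: $q$-copositivity, a sign condition at a feasible point, and a dual cone condition. For degree $\gamma>0$, we remove the sign condition and require copositivity only asymptotically and about an arbitrary center. The dual cone condition is replaced by a threshold inequality determined by the feasible set $K$, the center, and the leading term. This inequality is exact. If it fails, some asymptotically copositive mapping with the same leading term has an unbounded solution set. If, in addition, $K$ is semialgebraic, or $\gamma=1$, or $\gamma>1$ and the center is feasible, some such mapping has no solution. We then characterize the pairs $(K,\gamma)$ for which the sign condition can be deleted from the original theorem with no other change.

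**Key words.** variational inequality, weakly homogeneous mapping, $q$-copositivity, normal cone, complementarity problem

**AMS subject classifications.** 90C33, 49J40

## 1. Introduction

Copositivity is a standard substitute for coercivity in the existence theory of variational inequalities (VIs) and complementarity problems (CPs) [1, 3]. Gowda and Pang [6] combined it with the requirement that the constant vector lie in the interior of the dual of the solution cone of a homogeneous problem. This approach was developed for multivalued CPs in [4] and for polynomial CPs in [5].

Gowda and Sossa [8, Theorem 6.2] carried it over to weakly homogeneous VIs on a closed convex set $K$ with $0\in K$ and $\operatorname{int}(K^*)\ne\emptyset$. Hieu [9, Theorem 4.1] removed the interiority assumption for polynomial mappings. Ma, Zheng, and Huang [14] removed it in general and admitted the $q$-copositive mappings of [10]. They also relaxed $0\in K$ to a sign condition: some $\hat x\in K$ satisfies $\langle f(x),\hat x\rangle\le0$ for all $x\in K$. Copositivity results for generalized VIs were later given in [17].

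When $0\notin K$, the sign condition confines the whole image $f(K)$ to a half-space. To our knowledge, it has not been determined when this condition is needed, what should replace it, or whether the dual cone condition is best possible. We answer these questions for every degree $\gamma>0$.

We attach a threshold $\kappa(u)$ to each unit solution $u$ of the homogeneous problem. Asymptotic $q$-copositivity and the inequalities $\langle p+q,u\rangle>\kappa(u)$, where $p$ is the constant vector, give a nonempty compact solution set (Theorem 3.1). This contains the theorem of [14]. The inequalities are also necessary if the conclusion is to hold for all asymptotically copositive mappings with the given leading term (Theorem 4.1). They are necessary for solvability alone if $K$ is semialgebraic, or $\gamma=1$, or $\gamma>1$ and the center of copositivity lies in $K$. As a consequence, the sign condition can simply be deleted from the theorem of [14] if and only if the supporting hyperplanes separating $K$ from the origin at distant points $x$ pass within $o(\|x\|^{1-\gamma})$ of the origin (Theorem 5.1).

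Two of our tools have precedents. The truncation in Lemma 3.2 is the usual exceptional family argument; see [3, 11]. The sequences defining $\kappa$ are of the kind that generate the normal cones at infinity of [13] and their directional versions [12]. The threshold adds quantitative information on the position of the corresponding supporting hyperplanes.

Section 2 fixes notation. Section 3 contains the main result and formulas for the threshold, and section 4 proves the converse. Section 5 treats the deletion of the sign condition. Section 6 deals with the borderline case for CPs on polyhedral cones, and section 7 concludes the paper.

## 2. Preliminaries

Let $\mathbb H$ be a finite dimensional real Hilbert space, $C\subseteq\mathbb H$ a closed convex cone, and $K\subseteq C$ a nonempty closed convex set. We write $K^\infty$ for the recession cone, $P_K$ for the projection onto $K$, and $D^*$ for the dual cone of a set $D$. For real $s$, put $s^\pm:=\max\{\pm s,0\}$. The cone of inner normals at $x\in K$ is
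$$M(x):=\{w\in\mathbb H:\langle w,y-x\rangle\ge0\ \ \forall y\in K\}\subseteq(K^\infty)^*.$$
The problem $\mathrm{VI}(f,K,p)$ asks for $x\in K$ with $f(x)+p\in M(x)$. Its solution set is $\mathrm{SOL}(f,K,p)$, and we abbreviate $\mathrm{SOL}(F,K,0)$ to $\mathrm{SOL}(F,K)$. For continuous $f$ this set is closed, and it is nonempty when $K$ is compact [3, Corollary 2.2.5].

Let $\gamma>0$, and let $h:C\to\mathbb H$ be continuous with $h(tx)=t^\gamma h(x)$ for $t>0$. A continuous mapping $f:C\to\mathbb H$ is *weakly homogeneous of degree $\gamma$* with leading term $f^\infty=h$ if $f(x)-h(x)=o(\|x\|^\gamma)$ as $\|x\|\to\infty$ in $C$. Put
$$\mathcal S:=\{u\in K^\infty: h(u)\in(K^\infty)^*,\ \langle h(u),u\rangle=0\},\qquad \mathcal S_1:=\{u\in\mathcal S:\|u\|=1\}.$$
The result to be improved is the following.

**Theorem 2.1** ([14, Theorem 3.1]). *Let $f$ be weakly homogeneous of degree $\gamma>0$, and let $p,q\in\mathbb H$. Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact provided that*

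(a) *$\langle f(x)-q,x\rangle\ge0$ for all $x\in K$;*

(b) *some $\hat x\in K$ satisfies $\langle f(x),\hat x\rangle\le0$ for all $x\in K$;*

(c) *$p+q\in\operatorname{int}(\mathcal S^*)$, that is, $\langle p+q,u\rangle>0$ for all $u\in\mathcal S_1$.*

Positivity of the degree is implicit in [14]. It is needed, as $K=\mathbb R_+$, $f(x)=x/(1+x)$, $q=0$, $p=-2$ shows.

We now fix a *center* $a\in\mathbb H$, not necessarily in $K$.

**Definition 2.2.** A mapping $F$ is *$q$-copositive about $a$* if $\langle F(x)-q,x-a\rangle\ge0$ on $K$. It is *asymptotically $q$-copositive about $a$* if
$$\liminf_{x\in K,\ \|x\|\to\infty}\frac{\langle F(x)-q,x-a\rangle}{\|x\|}\ge0 .$$

Define
$$m(w):=\inf_{y\in K}\langle w,y-a\rangle\in[-\infty,\infty).$$
The function $m$ is upper semicontinuous, and $m(w)=\langle w,x-a\rangle$ whenever $w\in M(x)$.

**Definition 2.3.** A sequence $(x_k,w_k)$ is *critical with direction $u$* if
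$$x_k\in K,\quad w_k\in M(x_k),\quad \|x_k\|\to\infty,\quad \frac{x_k}{\|x_k\|}\to u,\quad w_k\to h(u).$$
The *threshold* of $u$ is
$$\kappa(u):=\sup\Big\{\limsup_{k\to\infty}\|x_k\|^{\gamma-1}m(w_k)\Big\},$$
where the supremum is over all such sequences and $\sup\emptyset=-\infty$.

If $\kappa(u)>-\infty$, a diagonal argument gives a critical sequence with $\|x_k\|^{\gamma-1}m(w_k)\to\kappa(u)$.

We shall use four elementary facts.

**(P1)** Suppose $w_k\in M(x_k)$, $\|x_k\|\to\infty$, $x_k/\|x_k\|\to u$, and $w_k\to\bar w$. Then $u\in K^\infty$ and $\bar w\in(K^\infty)^*$. Dividing $\langle w_k,y-x_k\rangle\ge0$ by $\|x_k\|$, for a fixed $y\in K$, gives $\langle\bar w,u\rangle\le0$. Hence $\langle\bar w,u\rangle=0$. In particular, directions of critical sequences lie in $\mathcal S_1$.

**(P2)** We say that a continuous $F:K\to\mathbb H$ *has leading term $h$* if $F(x)-h(x)=o(\|x\|^\gamma)$ on $K$. Such an $F$ is the restriction of the weakly homogeneous mapping $h+(F-h)\circ P_K$ on $C$. Thus only values on $K$ matter.

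**(P3)** Replacing $h$ by $h\circ P_C$, we regard $h$ as defined on $\mathbb H$. By homogeneity and uniform continuity on bounded sets, $h(x')-h(x)=o(\|x\|^\gamma)$ uniformly for bounded $x'-x$. Hence replacing $K,F,a$ by $K-a,F(\cdot+a),0$ preserves the leading term, $\mathcal S$, $m$, $\kappa$, and both copositivity properties. We may therefore assume $a=0$ in proofs.

**(P4)** Suppose $h$ is copositive on $K^\infty$, that is, $\langle h(u),u\rangle\ge0$ there. Then $\langle h(x),x\rangle^-=o(\|x\|^{\gamma+1})$ on $K$, because the cluster points of $x/\|x\|$ at infinity lie in $K^\infty$.

## 3. Main result

Our improvement of Theorem 2.1 has no counterpart of condition (b).

**Theorem 3.1.** *Let $f:C\to\mathbb H$ be weakly homogeneous of degree $\gamma>0$ with leading term $h$, and let $a,p,q\in\mathbb H$. Suppose that*

(A) *$f$ is asymptotically $q$-copositive about $a$;*

(B) *$\langle p+q,u\rangle>\kappa(u)$ for every $u\in\mathcal S_1$.*

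*Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact.*

The proof rests on the following lemma.

**Lemma 3.2.** *Let $F$ have leading term $h$, and let $h$ be copositive on $K^\infty$.*

(i) *If $\mathrm{SOL}(F,K)$ is unbounded, some critical sequence satisfies $\|x_k\|^\gamma m(w_k)=\langle F(x_k),x_k-a\rangle$ for all $k$.*

(ii) *If $\mathrm{SOL}(F,K)$ is empty, some critical sequence satisfies $\|x_k\|^\gamma m(w_k)>\langle F(x_k),x_k-a\rangle$ for all $k$. Its norms $\|x_k\|$ can be taken from any prescribed sequence $R_k\to\infty$.*

*Proof.* For (i), take solutions $x_k$ with $\|x_k\|\to\infty$ and convergent directions, and put $w_k:=F(x_k)/\|x_k\|^\gamma$.

For (ii), assume $R_k>\operatorname{dist}(0,K)$, and let $x_k$ solve the VI for $F$ on $\{x\in K:\|x\|\le R_k\}$. The open ball of radius $R_k$ meets the relative interior of $K$. So the normal cone of the intersection is the sum of the two normal cones [15, Corollary 23.8.1], and
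$$v_k:=F(x_k)+\lambda_kx_k\in M(x_k)$$
for some $\lambda_k\ge0$, with $\lambda_k=0$ if $\|x_k\|<R_k$. Since $x_k\notin\mathrm{SOL}(F,K)$, we have $\lambda_k>0$ and $\|x_k\|=R_k$.

Pass to a subsequence with $x_k/R_k\to u\in K^\infty$. For a fixed $y\in K$,
$$\lambda_k\langle x_k,x_k-y\rangle\le\langle F(x_k),y-x_k\rangle .$$
Division by $R_k^{\gamma+1}$ gives $\limsup\lambda_kR_k^{1-\gamma}\le-\langle h(u),u\rangle\le0$. Thus $w_k:=v_k/R_k^\gamma\to h(u)$, and $(x_k,w_k)$ is critical. Finally,
$$R_k^\gamma m(w_k)=\langle F(x_k),x_k-a\rangle+\lambda_k\langle x_k,x_k-a\rangle,$$
and the last term is positive for large $k$. ∎

*Proof of Theorem 3.1.* Applying (A) along the rays $y+tu$, with $y\in K$ and $0\ne u\in K^\infty$, shows that $h$ is copositive on $K^\infty$. Put $F:=f+p$. If the solution set is empty or unbounded, Lemma 3.2 gives a critical sequence with some direction $u\in\mathcal S_1$. By (A),
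$$\kappa(u)\ge\limsup_{k\to\infty}\frac{\langle f(x_k)-q,x_k-a\rangle+\langle p+q,x_k-a\rangle}{\|x_k\|}\ge\langle p+q,u\rangle .$$
This contradicts (B). The solution set is therefore nonempty and bounded, and it is closed. ∎

**Remark 3.3.** Theorem 3.1 contains Theorem 2.1. Conditions (a) and (b) give $\langle f(x)-q,x-\hat x\rangle\ge\langle q,\hat x\rangle$ on $K$, so (A) holds with $a=\hat x$. Since $a\in K$, we have $m\le0$ and hence $\kappa\le0$. Thus (c) implies (B).

**Example 3.1.** Let
$$K=\{x\in\mathbb R^2_+:x_1x_2\ge1\},\qquad f(x)=(x_1x_2,\ x_1^2+x_2^2),\qquad a=0,\qquad q=(2,0).$$
Then $\gamma=2$, $\mathcal S_1=\{e_1\}$, and
$$\langle f(x)-q,x\rangle=2x_1(x_1x_2-1)+x_2^3\ge0\quad\text{on }K.$$

(I) We have $h(e_1)=(0,1)$. A critical sequence therefore eventually has the form $x_k=(s_k,1/s_k)$, $w_k=\lambda_k(s_k^{-2},1)$, with $s_k\to\infty$ and $\lambda_k\to1$. Hence $\kappa(e_1)=2$, and Theorem 3.1 applies whenever $p_1>0$.

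(II) Condition (b) fails for every $\hat x\in K$. Moreover, for every $x^0\in K$ and every $p$, we have $\langle f(x)+p,x-x^0\rangle\to-\infty$ along $x=(s,1/s)$ as $s\to\infty$. So neither Theorem 2.1 nor the coercivity criteria with a reference point [3, section 2.2] apply.

(III) If $p=(p_1,0)$ with $p_1\le0$, there is no solution. In the interior of $K$, the second component of $f+p$ is positive. On the boundary, a solution would make $f(x)+p$ orthogonal to the tangent $(x_1,-x_2)$, but the inner product is $p_1x_1-x_2^3<0$. The threshold is thus sharp for this polynomial mapping. Since (a) and (c) hold for $-2<p_1\le0$, condition (b) cannot always be deleted from Theorem 2.1.

In many cases $\kappa(u)$ depends only on $m(h(u))$. To show this, we construct points of $K$ with suitable normals.

**Lemma 3.4.** *Let $a=0$, let $u\in K^\infty$ be a unit vector, and let $\langle\bar w,u\rangle=0$ and $m(\bar w)>-\infty$. There are $t_0>0$, a continuous curve $\xi:[t_0,\infty)\to K$, and vectors $w(t)\in M(\xi(t))$ such that*
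$$\|\xi(t)\|=t,\qquad m(w(t))\ge m(\bar w),\qquad \xi(t)/t\to u,\qquad w(t)\to\bar w .$$

*Proof.* For $s\ge1$, put $z(s):=P_K(s(u-\bar w))$ and $e(s):=z(s)-su$. The characterization of the projection gives
$$w_s:=\bar w+e(s)/s\in M(z(s)).$$
The point $z(s)$ minimizes $\|y-su\|^2+2s\langle\bar w,y\rangle$ over $K$. Comparison with $y_0+su$, for a fixed $y_0\in K$, yields
$$\|e(s)\|^2\le\|y_0\|^2+2s\big(\langle\bar w,y_0\rangle-m(\bar w)\big).$$
Hence $z(s)/s\to u$ and $w_s\to\bar w$. Also $\langle e(s),u\rangle=s\langle w_s,u\rangle\ge0$, so
$$m(w_s)=\langle\bar w,z(s)\rangle+\langle e(s),u\rangle+\|e(s)\|^2/s\ge m(\bar w).$$

It remains to parametrize by the norm. The point $z(s)$ is the unique minimizer of $\|y\|^2-2s\langle u-\bar w,y\rangle$ over $K$. If $\|z(s)\|=\|z(s')\|$, minimality for both parameters gives $\langle u-\bar w,z(s)-z(s')\rangle=0$. Uniqueness then gives $z(s)=z(s')$.

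For $t\ge t_0:=\|z(1)\|+1$, choose $s(t)$ with $\|z(s(t))\|=t$, and put $\xi(t):=z(s(t))$ and $w(t):=w_{s(t)}$. The function $s(t)$ is locally bounded and tends to infinity. If $t_j\to t$, every cluster point $s$ of $s(t_j)$ satisfies $\|z(s)\|=t$, so $z(s)=\xi(t)$. Thus $\xi$ is continuous. ∎

**Proposition 3.5.** *Let $u\in\mathcal S_1$ and $\bar m:=m(h(u))$.*

(i) *If $\gamma<1$, then $\kappa(u)\le0$, with equality when $\bar m>-\infty$.*

(ii) *If $\gamma=1$, then $\kappa(u)=\bar m$.*

(iii) *If $\gamma>1$, then $\kappa(u)=-\infty$ when $\bar m<0$, and $\kappa(u)=+\infty$ when $\bar m>0$. If $\bar m=0$ and $a\in K$, then $\kappa(u)=0$.*

*Proof.* Every critical sequence with direction $u$ satisfies $\limsup m(w_k)\le\bar m<\infty$, and $m\le0$ if $a\in K$. This gives all the upper bounds. If $\bar m>-\infty$, Lemma 3.4 with $\bar w=h(u)$ gives $\kappa(u)\ge\lim_{t\to\infty}t^{\gamma-1}\bar m$. This gives all the lower bounds. ∎

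**Corollary 3.6.** *Under* (A), *the set $\mathrm{SOL}(f,K,p)$ is nonempty and compact in each of the following cases:*

(i) *$\gamma<1$ and $p+q\in\operatorname{int}(\mathcal S^*)$;*

(ii) *$\gamma=1$, and for each $u\in\mathcal S_1$ some $y\in K$ satisfies $\langle p+q,u\rangle>\langle h(u),y-a\rangle$;*

(iii) *$\gamma>1$, $a\in K$, and $\langle p+q,u\rangle>0$ for those $u\in\mathcal S_1$ with $h(u)\in(K-a)^*$.*

*Proof.* In each case Proposition 3.5 gives (B). ∎

In cases (ii) and (iii), the stated inequalities are equivalent to (B). Conditions resembling (ii) are familiar for affine VIs on polyhedra; see [7] and [3, section 2.5]. Case (iii) improves (c) even when $0\in K$.

**Example 3.2.** Let $K=\{x\in\mathbb R^2:x_1\ge0,\ x_2\ge-1\}$, $f(x)=(-x_1x_2,\ x_1^2)$, and $a=q=0$. Then $\langle f(x),x\rangle=0$ and $\mathcal S_1=\{e_1,e_2\}$. Condition (c) requires $p_1>0$ and $p_2>0$. Since $h(e_1)=(0,1)\notin K^*$, Corollary 3.6(iii) requires only $p_2>0$.

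## 4. Necessity of the threshold condition

Condition (B) involves only $K$, $a$, $h$, and $r:=p+q$. We show that no weaker condition on these data suffices.

Let $\mathcal F$ be the class of continuous mappings $F:K\to\mathbb H$ that have leading term $h$ and are asymptotically $r$-copositive about $a$. By (P2), these are exactly the restrictions of the mappings $f+p$ with $f^\infty=h$, $p+q=r$, and (A). We assume that $h$ is copositive on $K^\infty$, since $\mathcal F$ is otherwise empty.

**Theorem 4.1.** *Let $\gamma>0$, let $h$ be copositive on $K^\infty$, and suppose that $\langle r,u\rangle\le\kappa(u)$ for some $u\in\mathcal S_1$.*

(i) *Some $F\in\mathcal F$ has an unbounded solution set.*

(ii) *If $K$ is semialgebraic, or $\gamma=1$, or $\gamma>1$ and $a\in K$, then some $F\in\mathcal F$ has no solution.*

*If $\langle r,u\rangle<\kappa(u)$, the mappings in* (i) *and* (ii) *can be chosen $r$-copositive about $a$ on all of $K$.*

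Thus (B) holds if and only if every member of $\mathcal F$ has a nonempty compact solution set. In the three cases of (ii), it holds if and only if every member of $\mathcal F$ has a solution.

The main step is to construct a mapping without solutions. Take $a=0$. A *critical curve with direction $u$* consists of a continuous $\xi:[t_0,\infty)\to K$, where $t_0>0$, and vectors $w(t)\in M(\xi(t))$, such that
$$\|\xi(t)\|=t,\qquad \xi(t)/t\to u,\qquad w(t)\to h(u).$$
Continuity of $w$ is not required.

**Lemma 4.2.** *Let $a=0$, let $h$ be copositive on $K^\infty$, and let $(\xi,w)$ be a critical curve. Put $\nu(t):=t^\gamma w(t)$. Suppose that a continuous function $\psi$ satisfies*
$$\langle\nu(t)-r,\xi(t)\rangle\ge\psi(t)\quad(t\ge t_0),\qquad \liminf_{t\to\infty}\psi(t)/t\ge0. \tag{4.1}$$
*Then some $F\in\mathcal F$ has no solution. If $\psi$ is everywhere positive, $F$ can be chosen $r$-copositive about $0$.*

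*Proof.* We construct $F$ together with a mapping $y:K\to K$ such that $\langle F(x),x-y(x)\rangle>0$ for all $x\in K$. This excludes solutions.

Put $\varepsilon\equiv0$ if $\psi$ is everywhere positive, and
$$\varepsilon(t):=\psi(t)^-+1+t_0(t_0+\|r\|)$$
otherwise. In either case $\varepsilon$ is continuous and nonnegative, $\varepsilon(t)=o(t)$, and $\psi+\varepsilon>0$.

(I) *The mapping $y$.* There is a continuous $\delta:[t_0,\infty)\to(0,1]$ such that
$$\psi(\tau)+\varepsilon(t)>\|r\|\,\|x-\xi(\tau)\|\quad\text{whenever } t\le\tau\le t+\delta(t),\ \ \|x-\xi(t)\|\le\delta(t). \tag{4.2}$$
Indeed, by uniform continuity, a positive constant works for $t$ in each interval $[t_0+j,t_0+j+1]$. We take a positive continuous function below these constants.

Write $\xi_0:=\xi(t_0)$. For $x\in K$, define
$$t(x):=\max\{\|x\|,t_0\},\qquad d(x):=\|x-\xi(t(x))\|,$$
$$\tau(x):=t(x)+\big(\delta(t(x))-d(x)\big)^+,\qquad \theta(x):=\min\{1,(2-d(x))^+\},$$
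$$y(x):=\theta(x)\,\xi(\tau(x))+(1-\theta(x))\,\xi_0 .$$
Then $y$ is a continuous mapping of $K$ into $K$.

(II) *Pointwise choices.* We choose vectors $b(x)$, not necessarily continuous in $x$, such that
$$\langle b(x),x-y(x)\rangle>0, \tag{4.3}$$
$$\langle b(x)-r,x\rangle>-\varepsilon(t(x))\quad\text{or}\quad b(x)=r, \tag{4.4}$$
$$b(x)-h(x)=o(\|x\|^\gamma)\quad\text{as }\|x\|\to\infty. \tag{4.5}$$
We omit the argument $x$ from $t,d,\tau,\theta,y,b$.

*Case 1: $d<\delta(t)$.* Here $y=\xi(\tau)$ and $\|y\|=\tau>t\ge\|x\|$, so $y\ne x$. Since $\nu(\tau)\in M(y)$, we have $\langle\nu(\tau),x-y\rangle\ge0$. By (4.1) and (4.2),
$$\langle\nu(\tau)-r,x\rangle\ge\psi(\tau)-\|r\|\,\|x-y\|>-\varepsilon(t).$$
Take $b:=\nu(\tau)+\eta(x-y)$, with $\eta>0$ so small that (4.4) holds and $\eta\|x-y\|\le1$. Then (4.3) holds. As $\|x\|\to\infty$ within this case, $x/\|x\|\to u$ and $\tau/\|x\|\to1$, which gives (4.5).

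*Case 2: $d\ge\delta(t)$ and $\|x\|\le t_0$.* Here $y=\xi_0\ne x$. If $\varepsilon\not\equiv0$, the vector $b:=x-\xi_0$ satisfies (4.3) and (4.4). Now let $\varepsilon\equiv0$.

- Suppose $x=s\xi_0$ with $0\le s<1$. From $\langle\nu(t_0),x-\xi_0\rangle\ge0$ we get $\langle\nu(t_0),\xi_0\rangle\le0$. Since $\psi(t_0)>0$, (4.1) gives $\langle r,\xi_0\rangle<0$. So $b:=r$ satisfies (4.3) and (4.4).
- Otherwise, $x$ and $x-\xi_0$ are nonzero and do not point in opposite directions. The sum of their unit vectors has positive inner product with both. A large multiple of this sum serves as $b$.

*Case 3: $d\ge\delta(t)$ and $t=\|x\|>t_0$.* Here $\tau=t$. Put $g:=\nu(t)$ if $d<2$, and $g:=h(x)$ otherwise. Let
$$b:=g+\mu x,\qquad \mu:=\frac{1+\langle r-g,x\rangle^+}{t^2}+\frac{\langle g,\xi_0-x\rangle^+}{t(t-t_0)}>0 .$$
Then $\langle b-r,x\rangle\ge1$, which gives (4.4). Since $\langle x,x-\xi_0\rangle\ge t(t-t_0)$, we also have $\langle b,x-\xi_0\rangle>0$. If $\theta>0$, then $g=\nu(t)\in M(\xi(t))$. As $\|x\|=\|\xi(t)\|$, it follows that
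$$\langle b,x-\xi(t)\rangle\ge\mu\langle x,x-\xi(t)\rangle=\mu d^2/2>0 .$$
These two inequalities give (4.3). Finally, $g-h(x)=o(t^\gamma)$. Hence (P4) gives $\mu=o(t^{\gamma-1})$, and (4.5) follows.

(III) *Gluing.* By (4.3) and (4.4), each $x\in K$ has a relatively open neighborhood $U_x\subseteq K$, of diameter at most $1$, such that
$$\langle b(x),x'-y(x')\rangle>0,\qquad \langle b(x)-r,x'\rangle\ge-\varepsilon(t(x'))\qquad\forall x'\in U_x .$$
Take a locally finite continuous partition of unity $\{\pi_j\}$ on $K$ with $\operatorname{supp}\pi_j\subseteq U_{x^j}$, and put
$$F:=\sum_j\pi_j\,b(x^j).$$
Both inequalities are preserved by convex combinations. So $F$ has no solution, and $\langle F(x)-r,x\rangle\ge-\varepsilon(t(x))$ on $K$. By (4.5) and (P3), $F$ has leading term $h$. ∎

*Proof of Theorem 4.1.* Assume $a=0$. Choose a critical sequence with $\|x_k\|^{\gamma-1}m(w_k)\to\kappa(u)$, and put $v_k:=\|x_k\|^\gamma w_k$. Then
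$$\varepsilon_k:=\langle r-v_k,x_k\rangle^+=o(\|x_k\|).$$
In the strict case $\langle r,u\rangle<\kappa(u)$, we may assume $\langle v_k-r,x_k\rangle>0$, and hence $\varepsilon_k=0$, for all $k$.

(i) Pass to a subsequence with $\|x_1\|\ge2$ and $\|x_{k+1}\|\ge\|x_k\|+2$. Put
$$\beta_0(x):=\min\{1,(2-2\|x\|)^+\},\qquad \beta_k(x):=(1-\|x-x_k\|)^+\quad(k\ge1).$$
At each point at most one of these functions is nonzero. Define
$$G(x):=h(x)+\beta_0(x)(r-h(x))+\sum_{k\ge1}\beta_k(x)(v_k-h(x_k)),\qquad E(x):=\sum_{k\ge1}\beta_k(x)\varepsilon_k,$$
$$F(x):=G(x)+\frac{\big(\langle r-G(x),x\rangle-E(x)\big)^+}{\|x\|^2}\,x .$$
For $\|x\|\le1/2$ we have $G(x)=r$, and the last term is zero (by convention at $x=0$). Thus $F$ is continuous.

The mapping $G$ has leading term $h$, and by (P4) so does $F$. Moreover, $\langle F(x)-r,x\rangle\ge-E(x)$, where $E(x)=o(\|x\|)$, and $E\equiv0$ in the strict case. Since $F(x_k)=v_k\in M(x_k)$, every $x_k$ is a solution.

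(ii) Suppose first that $\gamma=1$, or that $\gamma>1$ and $a\in K$. Since $\kappa(u)>-\infty$, Proposition 3.5 shows that $\bar m:=m(h(u))$ is finite and that $t^{\gamma-1}\bar m=\kappa(u)$ for all $t>0$. The curve of Lemma 3.4, with $\bar w=h(u)$, satisfies (4.1) for
$$\psi(t):=t^\gamma\bar m-\langle r,\xi(t)\rangle,$$
because $\psi(t)/t\to\kappa(u)-\langle r,u\rangle\ge0$. In the strict case, $\psi$ is positive after $t_0$ is increased. Lemma 4.2 applies.

Now let $K$ be semialgebraic. We use three standard facts. The real exponential field is o-minimal [16]. In an o-minimal field, a point in the closure of a definable set is the limit of a continuous definable curve in that set. A definable function of one variable is constant or strictly monotone near an endpoint of its interval of definition. For the last two facts, see [2, Chapters 3 and 6].

Consider the set of points
$$\Big(\frac1{\|x\|},\ \frac{x}{\|x\|},\ w,\ \frac{\langle r-\|x\|^\gamma w,x\rangle^+}{\|x\|}\Big),\qquad 0\ne x\in K,\quad w\in M(x).$$
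In the strict case, impose also $\langle\|x\|^\gamma w-r,x\rangle>0$. This set is definable in the real exponential field, since $h$ does not enter its description. The sequence $(x_k,w_k)$ shows that its closure contains $(0,u,h(u),0)$.

Select a continuous definable curve in the set tending to this point. Its first coordinate is positive and tends to zero, so it is eventually strictly monotone. We may therefore use $t=\|x\|$ as the parameter. This gives a critical curve with continuous $w$. The function $\psi(t):=\langle t^\gamma w(t)-r,\xi(t)\rangle$ satisfies (4.1) and is positive in the strict case. Lemma 4.2 completes the proof. ∎

## 5. Feasible sets on which condition (b) can be deleted

We now keep conditions (a) and (c) of Theorem 2.1 exactly as they are. In this section $a=0$. For $x\in K$, put
$$\rho_K(x):=\max\{\langle w,x\rangle:w\in M(x),\ \|w\|\le1\}.$$
This is the largest distance from the origin to a supporting hyperplane at $x$ that separates $K$ from the origin, or zero if there is none. Clearly $0\le\rho_K(x)\le\operatorname{dist}(0,K)$.

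**Theorem 5.1.** *For given $K\subseteq C$ and $\gamma>0$, the following statements are equivalent:*

(i) *$\mathrm{SOL}(f,K,p)$ is nonempty and compact for all weakly homogeneous $f$ of degree $\gamma$ and all $p,q$ satisfying* (a) *and* (c)*;*

(ii) *$\|x\|^{\gamma-1}\rho_K(x)\to0$ as $\|x\|\to\infty$ in $K$.*

*If $K$ is semialgebraic or $\gamma\le1$, they are also equivalent to*

(iii) *$\mathrm{SOL}(f,K,p)$ is nonempty for all such $f,p,q$.*

*Proof.* Assume (ii). Along a critical sequence, $w_k$ is bounded and $m(w_k)\le\|w_k\|\rho_K(x_k)$. Hence $\kappa\le0$, and Theorem 3.1 gives (i). Clearly (i) implies (iii).

Suppose that (ii) fails, which forces $\gamma\ge1$. There are $c>0$, points $x_k\in K$ with $\|x_k\|\to\infty$, and unit vectors $w_k\in M(x_k)$ such that $\|x_k\|^{\gamma-1}m(w_k)\ge c$. We may assume that $x_k/\|x_k\|\to u$ and $w_k\to\bar w$. By (P1), $\bar w\in(K^\infty)^*$ and $\langle\bar w,u\rangle=0$.

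Define $h$ on unit vectors by
$$h(z):=\bar w-\langle\bar w,z\rangle z+\|z-u\|^2z,$$
and extend it homogeneously with degree $\gamma$. Then $h(u)=\bar w$, and $\langle h(z),z\rangle=\|z-u\|^2$ on the unit sphere. So $h$ is copositive, $\mathcal S_1=\{u\}$, and $\kappa(u)\ge c$.

Put $r:=(c/2)u$, so that $0<\langle r,u\rangle<\kappa(u)$. Theorem 4.1 gives an $r$-copositive mapping $F$ with leading term $h$ and an unbounded solution set. If $K$ is semialgebraic or $\gamma=1$, it also gives one with no solution. Extend $F$ to $C$ by (P2), and put
$$p:=F(0),\qquad f:=F-p,\qquad q:=r-p.$$
Then (a) and (c) hold, and $f(0)=0$ as in the normalization of [14]. Thus (i) fails, and so does (iii) in the stated cases. ∎

**Corollary 5.2.** *Condition* (b) *can be deleted from Theorem 2.1*

(i) *for every $K$, when $0<\gamma<1$;*

(ii) *if and only if $\operatorname{dist}(\mathbb Ru,K)=0$ for all $0\ne u\in K^\infty$, when $\gamma=1$;*

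(iii) *if and only if $\mathbb Ru\cap K\ne\emptyset$ for all $0\ne u\in K^\infty$, when $K$ is polyhedral and $\gamma\ge1$.*

*Proof.* Part (i) holds because $\rho_K$ is bounded.

For (ii), suppose that $\rho_K$ does not tend to zero. The vectors $u,\bar w$ of the preceding proof satisfy $\langle\bar w,u\rangle=0$ and, by upper semicontinuity, $m(\bar w)\ge c$. Hence $\|y-su\|\ge\langle\bar w,y\rangle\ge c$ for all $y\in K$ and $s\in\mathbb R$.

Conversely, let $\operatorname{dist}(\mathbb Ru,K)>0$ for a unit vector $u\in K^\infty$. Separation gives a unit vector $\bar w\perp u$ with $m(\bar w)>0$. Lemma 3.4 then gives $\liminf\rho_K(\xi(t))\ge m(\bar w)>0$.

For (iii), note that $\rho_K(x)=\max\{m(w):w\in M(x),\ \|w\|\le1\}$, and a polyhedron has only finitely many cones $M(x)$. So $\rho_K$ takes finitely many values, and Theorem 5.1(ii) is the same condition for all $\gamma\ge1$. Now apply (ii), noting that $K+\mathbb Ru$ is closed. ∎

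**Example 5.1.** For the set $K$ of Example 3.1, $\rho_K(x)=2/\|x\|$ on the boundary. So (b) can be deleted exactly when $\gamma<2$.

For $K=\{x\in\mathbb R^2:x_2\ge x_1^2+1\}$, the inner normal $w=(-2x_1,1)$ at a boundary point satisfies $\langle w,x\rangle=1-x_1^2$. So $\rho_K$ vanishes far from the origin, and (b) can be deleted for every $\gamma>0$, although $0\notin K$.

The next example shows that Theorem 4.1(ii), and the equivalence with (iii) in Theorem 5.1, do not extend to all $K$ and $\gamma$.

**Example 5.2.** Let $\gamma=2$, $R_j:=j!$, and
$$K:=\{x\in\mathbb R^2_+:x_1+R_i^2x_2\ge R_i\ \ \forall i\ge1\}.$$

(I) For $j\ge2$, the point $x^j:=(R_j/2,\ 1/(2R_j))$ lies in $K$, and the $j$th constraint is active there. Hence
$$\|x^j\|\rho_K(x^j)\ge\frac{R_j^2}{2\sqrt{1+R_j^4}}\to\frac12,$$
so statements (i) and (ii) of Theorem 5.1 fail.

(II) Let $x\in K$ with $\|x\|=3R_j$. The first $j$ constraints are inactive at $x$, and $y:=(0,1/R_{j+1})$ satisfies all the others. Thus $x+s(y-x)\in K$ for small $s>0$. It follows that $\rho_K(x)\le\|y\|$, and so $\|x\|\rho_K(x)\le3/(j+1)$.

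Suppose that a problem satisfying (A) and (c) had no solution. Lemma 3.2(ii), with the radii $3R_j$, would give a critical sequence with
$$0<\langle p+q,u\rangle\le\limsup_{k\to\infty}\|x_k\|\,m(w_k)\le0,$$
which is impossible. So every such problem is solvable, and statement (iii) holds.

## 6. Related results for complementarity problems

If $K$ is a cone and $a=0$, then $m=0$ on $K^*$ and $\kappa=0$ on $\mathcal S_1$. To attain this value, take $x_k=ku$ and $w_k=h(u)$. Condition (B) is then (c).

For globally copositive mappings, solvability may persist on the boundary of $\mathcal S^*$, as it does for copositive linear CPs [1, section 3.8]. On polyhedral cones, our lemmas determine exactly when this happens.

**Theorem 6.1.** *Let $K$ be a polyhedral cone, let $h$ be copositive on $K$ and of degree $\gamma>0$, and let $r\in\mathbb H$. The following statements are equivalent:*

(i) *every continuous $F$ with leading term $h$ and $\langle F(x)-r,x\rangle\ge0$ on $K$ has a solution;*

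(ii) *for each $u\in\mathcal S_1$, either $\langle r,u\rangle>0$, or $\langle r,z\rangle\ge0$ for all $z\in K$ with $\langle h(u),z\rangle=0$.*

*Proof.* Suppose that such an $F$ has no solution. Lemma 3.2(ii) gives a critical sequence with
$$0=\|x_k\|^\gamma m(w_k)>\langle F(x_k),x_k\rangle\ge\langle r,x_k\rangle .$$
Its direction $u$ satisfies $\langle r,u\rangle\le0$. Along a subsequence, the closed cone $M(x_k)$ is constant, and therefore contains $h(u)$. Thus $\langle h(u),x_k\rangle=0$, and $z=x_k$ violates (ii).

Conversely, let $u$ and $z$ violate (ii). For $s\ge0$, we have $h(u)\in M(z+su)$ and
$$\langle h(u),z+su\rangle=0,\qquad \langle r,z+su\rangle<0.$$
Parametrize the far part of this ray by the norm, and put $w(t):=h(u)$. This is a critical curve satisfying (4.1) with $\psi(t):=-\langle r,\xi(t)\rangle>0$. By Lemma 4.2, (i) fails. ∎

For $K=\mathbb R^n_+$, the second alternative in (ii) says that $r_i\ge0$ whenever $h_i(u)=0$. For instance, $h(x)=(-x_2,x_1)$ and $r=(0,-1)$ satisfy (ii), although $r\notin\operatorname{int}(\mathcal S^*)$.

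## 7. Conclusions

We replaced the three conditions of Ma, Zheng, and Huang by asymptotic copositivity and one threshold inequality. For a given feasible set, center, and leading term of positive degree, this inequality is necessary and sufficient for all mappings in the class to have nonempty compact solution sets. It also identifies the pairs $(K,\gamma)$ for which the sign condition is redundant.

Two questions remain open. Our counterexamples use continuous lower-order terms, and the exact threshold for polynomial lower-order terms may be smaller. Also, outside the cases of Theorem 4.1(ii), Example 5.2 shows that solvability alone can follow from a weaker condition, which we have not characterized.
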